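# The Price of the Greedy Step: Minimax Bias of Fast Multi-Step Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-Step Q learning updates toward the largest $n$-step return along a trajectory. In a deterministic MDP this target needs no off-policy correction, and it contracts at rate $\gamma^n$ when the logged actions are optimal up to depth $n$. We determine what this speed costs in a stochastic MDP, over all targets computed from one trajectory and the current Q table. Suppose that a target keeps a fraction $c(n)$ of the speed-up at depth $n$, and that the Bellman noise has variance at most $\sigma^2$. The smallest possible worst-case bias is of order
$$\frac{\sigma}{1-\gamma}\Big(1+\int_1^L \frac{c(x)^2}{x}\,dx\Big)^{1/2},$$
where $L$ is the effective lookahead. When the integral diverges, we also find the exact leading constant. In particular, no such target is unbiased, and the rate $\gamma^{n/(\ln n)^a}$ is compatible with bias $O(\sigma/(1-\gamma))$ if and only if $a>1/2$. A new target, a max–min of weighted returns, attains the bound.

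## 1 Introduction

Multi-step targets carry reward information across many transitions in one update. With off-policy data they also carry the mistakes of the behavior policy. Wang et al. [1] remove those mistakes by maximizing over the bootstrapping step. Their Greedy-Step Operator has fixed point $Q^*$ for arbitrary behavior policies, and it contracts at rate $\gamma^n$ when the behavior is optimal up to depth $n$.

That operator takes expectations before it maximizes. The model-free algorithms of [1] instead maximize along a sampled trajectory, and their guarantee covers deterministic MDPs. Under noise, a sampled maximum rewards lucky outcomes as well as good actions. One might hope that a better function of the trajectory would avoid this, perhaps by giving up some speed.

In this paper, we find the limit of every such improvement. We prove a lower bound on the bias of any target that keeps a prescribed part of the Greedy-Step rate on deterministic MDPs. The target need not be linear, continuous or monotone. We then construct a target that matches the bound, including its leading constant whenever the bias grows with the lookahead.

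The result has three consequences.

1. At the full rate $\gamma^n$, the greedy-step return is asymptotically minimax optimal. Its worst-case bias, $(\frac12+o(1))\,\sigma\sqrt{\ln L}/(1-\gamma)$, cannot be reduced.
2. Keeping any constant fraction of the exponent still costs the factor $\sqrt{\ln L}$. Dividing the exponent by slightly more than $\sqrt{\ln n}$ removes it.
3. Averaging the greedy-step return with the one-step return is a suboptimal compromise. At half speed, its bias is asymptotically at least $2.9$ times the optimum.

## 2 Preliminaries

We consider finite MDPs with $|\mathcal A|\ge2$ and discount $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. Norms are sup norms. The *Bellman noise* of a transition is
$$\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t).$$
It has conditional mean zero. An MDP has *noise level* $\sigma$ if $\mathbb E[\xi_t^2\mid s_t,a_t]\le\sigma^2$ at every state-action pair.

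Fix a maximal bootstrapping step $N\ge2$. The $n$-step return of a trajectory $\tau=(s_0,a_0,r_0,\dots,s_N)$ is
$$R_n^Q=\sum_{t<n}\gamma^tr_t+\gamma^n\max_aQ(s_n,a).$$
The *greedy-step return* is $\max_{1\le n\le N}R^Q_n$. We measure depth in discounted time:
$$\theta_n=\gamma+\dots+\gamma^{n-1}=(\gamma-\gamma^n)H,\qquad \theta_1=0,\qquad L=1+\theta_N.$$
The *effective lookahead* $L$ lies between $(1-1/e)\min(N,H)$ and $\min(N,H)$.

A *target* is any measurable real function $F(Q,\tau)$. It may also depend on $\mathcal S,\mathcal A,\gamma,N$ and $\sigma$. A behavior policy $\pi$ generates the actions after $a_0$, and the target defines the iteration
$$Q_{k+1}(s,a)=\mathbb E_\pi\big[F(Q_k,\tau)\mid s_0=s,\ a_0=a\big].\tag{1}$$
The *worst-case bias* of $F$ is the supremum of $\limsup_k\|Q_k-Q^*\|$ over MDPs with noise level $\sigma$, behavior policies and initial tables. We count it as infinite if (1) is undefined.

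## 3 Fast Targets

A *profile* is a nonincreasing function $c:[0,\infty)\to(0,1]$ such that $c(x)\ln(3+x)$ is nondecreasing. Examples are the constants and $(\ln(3+x))^{-a}$ for $0\le a\le1$. Every profile satisfies
$$c(x)\ge\frac{c(0)}{\ln(3+x)},\qquad c(x')\ge c(x)\frac{\ln(3+x)}{\ln(3+x')}\quad\text{for }x'\ge x.\tag{2}$$
Put $c_n=c(\theta_n)$, $c_\infty=\lim_{x\to\infty}c(x)$, and
$$\rho_n=(1-c_n)\gamma+c_n\gamma^n=\gamma-c_n\theta_n/H.$$
This rate keeps the fraction $c_n$ of the improvement from $\gamma$ to $\gamma^n$. For $n=o(H)$ it equals $\gamma^{1+(1+o(1))c_n(n-1)}$.

**Definition.** A target $F$ is *$c$-fast* if the following holds in every deterministic MDP. Whenever $Q\ge Q^*-\Delta$ with $\Delta\ge0$, $1\le n\le N$, and the actions $a_1,\dots,a_{n-1}$ of $\tau$ are optimal,
$$F(Q,\tau)\ge Q^*(s_0,a_0)-\rho_n\Delta.$$

The greedy-step return is $1$-fast. This is the single-trajectory form of the exponential contraction theorem [1, Theorem 5]. That theorem assumes $Q\le Q^*$. For targets that are nondecreasing in $Q$, adding this assumption gives the same definition, because $Q$ can be replaced by $\min(Q,Q^*)$.

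Let $\mathrm{Bias}^*(c)$ be the infimum of the worst-case bias over all $c$-fast targets. Define
$$I(L)=\int_1^L\frac{c(x)^2}{x}\,dx,\qquad \kappa(x)=\sup_{y>0}\frac{y}{(1+y)\sqrt{1+(1-x)y}}.$$
The function $\kappa$ is nondecreasing on $[0,1]$ and continuous on $[0,1)$. Its end values are $\kappa(0)=2/\sqrt{27}$ and $\kappa(1)=1$.

**Theorem 1 (Minimax bias).** *Fix a profile $c$. For all $\gamma$, $N$ and $\sigma>0$,*
$$\mathrm{Bias}^*(c)=\Theta\big(\sigma H\sqrt{1+I(L)}\big),$$
*with constants depending only on $c$. If $I(\infty)=\infty$, then as $L\to\infty$,*
$$\mathrm{Bias}^*(c)=\Big(\frac{\kappa(c_\infty)}2+o(1)\Big)\,\sigma H\sqrt{I(L)}.$$

Table 1 lists the main cases. We prove the lower bound below and the upper bound in Section 4.

| Profile $c(x)$ | Approximate rate, $1\ll n\ll H$ | $\mathrm{Bias}^*(c)/(\sigma H)$ as $L\to\infty$ |
|---|---|---|
| $1$ | $\gamma^n$ | $\frac12\sqrt{\ln L}$ |
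| constant $c$ | $\gamma^{cn}$ | $\frac12c\,\kappa(c)\sqrt{\ln L}$ |
| $(\ln(3+x))^{-a}$, $0<a<\frac12$ | $\gamma^{n/(\ln n)^a}$ | $(\ln L)^{1/2-a}/\sqrt{27(1-2a)}$ |
| $(\ln(3+x))^{-1/2}$ | $\gamma^{n/\sqrt{\ln n}}$ | $\sqrt{(\ln\ln L)/27}$ |
| $(\ln(3+x))^{-a}$, $\frac12<a\le1$ | $\gamma^{n/(\ln n)^a}$ | $\Theta(1)$ |

*Table 1: The smallest worst-case bias at each contraction rate.*

### 3.1 Theoretical Analysis

The lower bound has three steps. We bound every fast target on a single trajectory, turn that into a bound on its iterates, and construct the hard MDP.

**First**, we use the fact that a trajectory without repeated states could have come from a deterministic MDP. Given $w:\mathcal S\to\mathbb R$, let $d_t=r_t+\gamma w(s_{t+1})-w(s_t)$ and define
$$\Gamma_w(\tau)=\sup_{1\le n\le N,\ z\ge0}\Big[z(1+c_n\theta_n)+\min_{0\le t\le n}\sum_{i<t}\gamma^i(d_i-z)\Big].\tag{3}$$
The term $t=n$ shows that $\Gamma_w$ is finite. Taking $n=1$ and $z$ large gives $\Gamma_w\ge d_0$.

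**Lemma 1 (Forced gain).** *Let $F$ be $c$-fast and let the states of $\tau$ be distinct. If $\eta\ge0$ and $Q(s,a)\ge w(s)-\eta$ for all $s,a$, then*
$$F(Q,\tau)\ge w(s_0)+\Gamma_w(\tau)-\gamma\eta.$$

*Proof.* Fix $n$ and $z$, and put
$$P_t=\sum_{i<t}\gamma^ir_i+\gamma^t\big(w(s_t)+zH\big)=w(s_0)+zH+\sum_{i<t}\gamma^i(d_i-z).$$
Define $U(s_0)=\min_{0\le t\le n}P_t$ and
$$U(s_{t+1})=\begin{cases}(U(s_t)-r_t)/\gamma,&t<n,\\ \min\{w(s_{t+1}),\ (U(s_t)-r_t)/\gamma\},&n\le t<N.\end{cases}$$
Set $U=w$ at all other states. For $t\le n$ we have $\sum_{i<t}\gamma^ir_i+\gamma^tU(s_t)=U(s_0)\le P_t$. It follows that $U\le w+zH$ everywhere.

Build a deterministic MDP on the same states and actions. For $t<N$, the pair $(s_t,a_t)$ pays $r_t$ and moves to $s_{t+1}$. Every other pair $(s,a)$ is a self-loop that pays $(1-\gamma)U(s)$. Each state has a self-loop, since $|\mathcal A|\ge2$.

Along $\tau$ we have $r_t+\gamma U(s_{t+1})\le U(s_t)$, with equality for $t<n$. Hence $U$ solves the Bellman optimality equation of this MDP, and $a_0,\dots,a_{n-1}$ are optimal. Its optimal action values are at most $U(s)\le Q(s,a)+\eta+zH$. The definition of a fast target gives
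$$F(Q,\tau)\ge U(s_0)-\rho_n(\eta+zH).$$
Use $\rho_n\le\gamma$ and $(1-\rho_n)H=1+c_n\theta_n$, and take the supremum over $n$ and $z$. $\square$

**Then**, we pass to the iterates. Given a finite Markov reward process, form its *clocked MDP* by giving every state two identical actions and adding to the state a counter modulo $N+1$. Values and noise are unchanged, and the states $s_0,\dots,s_N$ are always distinct.

**Lemma 2 (Certificate).** *Suppose that $\mathbb E[\Gamma_w\mid s_0=s]\ge0$ at every state of a finite Markov reward process. In its clocked MDP, every $c$-fast target satisfies $\liminf_kQ_k(s,a)\ge w(s)$, for every behavior policy and initial table.*

*Proof.* Let $\eta_k=\max_{s,a}(w(s)-Q_k(s,a))^+$. Taking expectations in Lemma 1 gives $\eta_{k+1}\le\gamma\eta_k$. $\square$

**Next**, we construct certificates that lie far above the true values.

**Theorem 2 (Lower bound).** *For each statement below there is an MDP with noise level $\sigma$ and a pair $(s,a)$ at which the statement holds for every $c$-fast target, behavior policy and initial table.*

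*(a) $\liminf_kQ_k(s,a)-Q^*(s,a)\ge c(1)\,\sigma H/5$.*

*(b) If $I(\infty)=\infty$, then $\liminf_kQ_k(s,a)-Q^*(s,a)\ge\big(\kappa(c_\infty)/2-o(1)\big)\sigma H\sqrt{I(L)}$ as $L\to\infty$.*

Part (a) covers the cases in which $I(L)$ is bounded, so the two parts give all the lower bounds in Theorem 1.

*Proof of (a).* Take one state with rewards $\pm\sigma$, each with probability $1/2$. Its value is zero. Let $b=c(1)\sigma/5$ and $w=bH$, so that $d_t=r_t-b$. If $r_1=\sigma$, the choice $n=2$, $z=\sigma-b$ in (3) gives $\Gamma_w\ge d_0+c_2\gamma(\sigma-b)$. Otherwise $\Gamma_w\ge d_0$. Since $c_2\gamma\ge c(1)/2$ and $\sigma-b\ge4\sigma/5$,
$$\mathbb E\,\Gamma_w\ge-b+c_2\gamma(\sigma-b)/2\ge0.$$
Apply Lemma 2. $\square$

The MDP for (b) is a chain of fair lotteries with growing prizes. Seen from the start, the lottery at position $k$ forces an expected gain proportional to $c(k)^2/k$. Later states have fewer lotteries ahead of them, so they need a second source of gain. We give them rare paths back to the overestimated start.

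*Proof of (b).* Multiplying the rewards and $w$ by a positive number multiplies $\Gamma_w$ by that number. We may therefore work at a convenient noise level $\sigma_0\le1$, chosen in Step 4, and rescale at the end.

*Step 1: parameters.* Fix $y>0$ and $0<\varepsilon<1/2$. Put
$$\beta=1+2\varepsilon,\qquad B=\beta+\big(1-(1-\varepsilon)c_\infty\big)y,\qquad \tilde c_k=(1-\varepsilon)c(k),\qquad D=\lfloor L/\ln^2L\rfloor,$$
$$m_k=\Big\lceil\frac{2Bk}{\tilde c_ky}\Big\rceil,\quad J_k=(1+y)m_k,\quad q_k=\frac{\sigma_0^2}{J_k^2},\quad m'_k=\Big\lceil\frac{\varepsilon k}3\Big\rceil,\quad p_k=k^{-3/2}.$$
Note that $J_k\ge2k$, and that $m_k=O(k\ln k)$ by (2).

Let $T$ be a large integer depending only on $c,y,\varepsilon$, and then let $L$ be large. For all $k\ge T$ we may assume
$$\varepsilon k\ge9,\qquad q_kJ_k\le\varepsilon,\qquad 2\le m_k\le(1+\varepsilon)\frac{2Bk}{\tilde c_ky},\qquad \sum_{i\ge T}(p_i+q_i)\le\varepsilon.\tag{4}$$
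We may also assume that, for $T\le k\le D$ and $1\le n\le k+m_k+m_k'$,
$$n\le N\qquad\text{and}\qquad1+c_n\theta_n\ge\tilde c_kn.\tag{5}$$
Indeed, $n=O(k\ln k)$, so (2) gives $c_n\ge c(n)\ge(1-\varepsilon/2)c(k)$ for large $T$. Also $n=o(L)$, so $n\le N$ and $\gamma^n\ge1-n/H\ge1-\varepsilon/2$. Finally, $1+c_n\theta_n\ge c_n\gamma^nn$.

*Step 2: the process.* The chain has states $x_0,\dots,x_D$.

- For $k<T$, state $x_k$ moves to $x_{k+1}$.
- For $T\le k<D$, state $x_k$ pays $-q_kJ_k$. It enters a *prize path* with probability $q_k$, enters a *free path* with probability $p_k$, and otherwise moves to $x_{k+1}$.
- State $x_D$ always enters a free path.

Each path consists of its own states and leads deterministically to $x_0$. Counting the step out of $x_k$, the prize path takes $m_k$ steps and the free path takes $m_k'$ steps. The first state of the prize path pays $J_k/\gamma$. All other rewards are zero.

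The Bellman equation shows that $V^*=J_k/\gamma$ at the first state of each prize path and $V^*=0$ elsewhere. The only noise is $J_k(\mathbf 1_{\rm prize}-q_k)$ at $x_k$. Its second moment is at most $\sigma_0^2$.

Let $h(x_k)=\varepsilon k$. On a path, let $h$ be the number of steps remaining to $x_0$. Our certificate is
$$w=V^*+H-h.$$
Since $h\ge0$, we have $d_t\ge\xi_t-1+h(s_t)-h(s_{t+1})$. With (4), this gives the following bounds.

| Transition | Lower bound on $d_t$ |
|---|---|
| from $x_k$ to $x_{k+1}$ | $-\beta$ |
| from $x_k$ into its prize path | $J_k-\varepsilon+\varepsilon k-m_k\ge ym_k$ |
| from $x_k$ into its free path | $-\varepsilon+\varepsilon k-m_k'\ge m'_k$ |
| out of a path state | $0$ |

From a path state, $\Gamma_w\ge d_0\ge0$. From a chain state, $\Gamma_w\ge d_0\ge-\beta$, and so $\Gamma_w\ge\Gamma_w^+-\beta$. It remains to show that $\mathbb E\,\Gamma_w^+\ge\beta$ from every chain state.

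*Step 3: the gain from one exit.* Suppose that $\tau$ makes $j$ steps along the chain, reaches $x_k$, and enters a path. Let $(m,z)=(m_k,y)$ for a prize path and $(m,z)=(m_k',1)$ for a free path. Use this $z$ and $n=j+m$ in (3).

Each of the first $j$ terms of the sum is at least $-(\beta+z)$. The next term is at least $\gamma^jz(m-1)$, and each of the remaining $m-1$ terms is at least $-\gamma^jz$. Thus every partial sum is at least $-(\beta+z)j$. By (5),
$$\Gamma_w\ge\tilde c_kzm-\big(\beta+(1-\tilde c_k)z\big)j.\tag{6}$$

*Step 4: expectations.* By (4), a trajectory from $x_i$ reaches any given later chain state, without taking an exit, with probability at least $1-\varepsilon$.

Suppose that $i\ge T$, and let $\ell=\varepsilon\tilde c_{2i}\,i/18\le i$. By (6), a free exit from $x_k$ with $i\le k\le i+\ell$ gives
$$\Gamma_w\ge\tilde c_{2i}\,\varepsilon i/3-3\ell=3\ell.$$
If $i+\ell<D$, such an exit has probability at least $\frac12\ell(2i)^{-3/2}$. Otherwise it has probability at least $\frac12$, because $x_D$ always exits. Hence
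$$\mathbb E\,\Gamma_w^+\ge\tfrac32\,\ell\min\{1,\ \ell(2i)^{-3/2}\}.$$
By (2), $\ell=\Omega(i/\ln i)$. The right side therefore exceeds $\beta$ for all $i\ge T$ when $T$ is large.

Now suppose that $i<T$. A prize exit from $x_k$ has $j\le k$, so (6) gives $\Gamma_w\ge2Bk-Bk=Bk$. Summing over the position of the first exit gives $\mathbb E\,\Gamma_w^+\ge\sigma_0^2W$, where
$$W=(1-\varepsilon)\sum_{k=T}^{D-1}\frac{Bk}{J_k^2}\ \ge\ \frac{(1-\varepsilon)^3y^2}{4(1+\varepsilon)^2(1+y)^2B}\,\big(I(D)-I(T)\big).$$
Since $c$ is nonincreasing, $(I(L)-I(D))/I(D)\le\ln(L/D)/\ln D\to0$. Thus $I(D)-I(T)\sim I(L)\to\infty$. The quantity $W$ does not depend on $\sigma_0$, so we can choose $\sigma_0^2=\beta/W$. This is at most $1$ for large $L$, and it gives $\mathbb E\,\Gamma_w^+\ge\beta$.

*Step 5: conclusion.* Lemma 2 gives an overestimate of at least $H$ at $x_0$. After rescaling to noise level $\sigma$, the overestimate is at least $\sigma H\sqrt{W/\beta}$. Let $L\to\infty$ and then $\varepsilon\to0$. Our lower bound on $\sqrt{W/(\beta I(L))}$ tends to
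$$\frac{y}{2(1+y)\sqrt{1+(1-c_\infty)y}}.$$
Take the supremum over $y$. $\square$

## 4 Method

We now give a target that attains the lower bound. Let $\Lambda_n$ be the set of probability vectors $\lambda$ on $\{1,\dots,n\}$ such that
$$\sum_t\lambda_t\gamma^t\le\rho_n,\qquad\text{or equivalently}\qquad\sum_t\lambda_t\theta_t\ge c_n\theta_n.$$
This set contains the point mass at $n$. Define the *envelope return*
$$F_c(Q,\tau)=\max_{1\le n\le N}\ \min_{\lambda\in\Lambda_n}\ \sum_{t=1}^n\lambda_tR_t^Q.$$
At each depth it takes the most cautious weighted return that contracts fast enough. It then chooses the depth greedily. For $c\equiv1$ it is the greedy-step return. It uses neither $\sigma$ nor the behavior probabilities.

**Lemma 3 (Contraction).** *The envelope return is $c$-fast. Its operator (1) is monotone and is a $\gamma$-contraction, with fixed point $Q_c\ge Q^*$. In a deterministic MDP, $Q_c=Q^*$.*

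*Proof.* Under the hypotheses in the definition of a fast target, $R_t^Q\ge Q^*(s_0,a_0)-\gamma^t\Delta$ for all $t\le n$. Every $\lambda\in\Lambda_n$ therefore gives at least $Q^*(s_0,a_0)-\rho_n\Delta$.

Each $R_t^Q$ is monotone and $\gamma$-Lipschitz in $Q$. Averages, minima and maxima preserve both properties. Since $F_c\ge R_1^Q$, the fixed point is at least $Q^*$. In a deterministic MDP, $R_t^{Q^*}\le R_1^{Q^*}=Q^*(s_0,a_0)$ for all $t$, so $Q^*$ is fixed. $\square$

To bound the bias, we show that the large values of a martingale are explained by a single increment, up to a small error. The stopping argument is a standard one, as in the Hoffmann-Jørgensen inequality [14].

**Lemma 4 (One large increment).** *Let $M_1=0$, $M_{t+1}=M_t+Y_t$ be a finite martingale. Suppose that the conditional variances of the $Y_t$ are bounded by constants whose sum is at most $v$. For every $\delta>0$ there are a random index $\nu$, possibly infinite, and a random variable $Z\ge0$ such that $\mathbb EZ\le v^2/\delta^3$ and*
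$$M_t\le2\delta+Z+Y_\nu\mathbf 1[t>\nu]\qquad\text{for all }t.$$

*Proof.* Let $\nu$ be the first $t$ with $M_{t+1}>\delta$. If there is none, put $\nu=\infty$ and $Z=0$. Otherwise put $Z=(\max_{t>\nu}(M_t-M_{\nu+1})-\delta)^+$. The displayed inequality follows.

Kolmogorov's inequality gives $\Pr(\nu<\infty)\le v/\delta^2$. Applied after time $\nu+1$, it also gives $\mathbb E[Z\mid\nu<\infty]\le\int_\delta^\infty vx^{-2}\,dx=v/\delta$. $\square$

**Theorem 3 (Upper bound).** *In every MDP with noise level $\sigma$, and for every behavior policy,*
$$0\le Q_c-Q^*\le C\sigma H\sqrt{1+I(L)},$$
*where $C$ depends only on $c$. If $I(\infty)=\infty$, the right side can be replaced by $\big(\kappa(c_\infty)/2+o(1)\big)\sigma H\sqrt{I(L)}$, uniformly over MDPs and behavior policies.*

*Proof. Step 1: reduction to a martingale.* For $b>0$, put
$$u=\sigma/b,\qquad Y_t=\gamma^t\xi_t/b,\qquad M_n=\sum_{t=1}^{n-1}Y_t.$$
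Telescoping, with $Q^*(s_t,a_t)\le V^*(s_t)$, gives
$$R_n^{Q^*+bH}\le Q^*(s_0,a_0)+\xi_0+\gamma bH+b(M_n-\theta_n).$$
Let $\Phi_n=\min_{\lambda\in\Lambda_n}\sum_t\lambda_t(M_t-\theta_t)$ and $\Phi=\max_n\Phi_n$. The operator maps $Q^*+bH$ to a table that is at most $Q^*+\gamma bH+b\,\mathbb E\Phi$. Since $\gamma H+1=H$, monotonicity gives
$$\mathbb E\Phi\le1\text{ from every initial pair}\quad\Longrightarrow\quad Q_c\le Q^*+bH.\tag{7}$$

*Step 2: one scale.* Fix $0<\varepsilon<1$. We have $\Phi_1=0$. Every $n\ge2$ belongs to a *scale* $i\ge0$, defined by $2^{i-1}\le\theta_n<2^i$.

For each $i$, apply Lemma 4 to the indices $t$ with $\theta_t<2^i$, taking $v=u^22^i$ and $\delta=\varepsilon2^{i-2}c(2^i)$. This gives $\nu_i$ and $Z_i$ with
$$\sum_i\mathbb EZ_i\le\frac{64u^4}{\varepsilon^3}\sum_{i\ge0}\frac{2^{-i}}{c(2^i)^3}=:C_\varepsilon u^4.$$
The series converges by (2).

Let $n$ be in scale $i$ and write $\nu=\nu_i$. Since $2\delta\le\varepsilon c_n\theta_n$, every $\lambda\in\Lambda_n$ gives
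$$\Phi_n\le Z_i+Y_\nu\sum_{t>\nu}\lambda_t-(1-\varepsilon)c_n\theta_n.\tag{8}$$
If $\nu\ge n$ or $\theta_\nu\ge c_n\theta_n$, the point mass at $\min(\nu,n)$ lies in $\Lambda_n$, and $\Phi_n\le Z_i$. If $\nu=1$, then $\Phi_n\le Z_i+|Y_1|$.

In the remaining case, $0<\theta_\nu<c_n\theta_n$. Put weight
$$\alpha=\frac{c_n\theta_n-\theta_\nu}{\theta_n-\theta_\nu}$$
on $n$ and weight $1-\alpha$ on $\nu$. This vector lies in $\Lambda_n$. We claim that
$$\frac{\alpha^2\theta_\nu}{c_n\theta_n}\le c_n^2\,\kappa(c_n)^2.\tag{9}$$
For $c_n=1$ the left side is less than $1$. For $c_n<1$, write $\theta_\nu/\theta_n=c_n/(1+(1-c_n)y)$ with $y>0$. Then $\alpha=c_ny/(1+y)$, and (9) follows from the definition of $\kappa$.

Set $g(x)=c(x)^2\kappa(c(x))^2/x$. Apply the inequality $x-A\le x^2/(4A)$ to (8), and then use (9) and $c_n\le c_\nu$. The result is
$$\Phi_n\le Z_i+\frac{\alpha^2Y_\nu^2}{4(1-\varepsilon)c_n\theta_n}\le Z_i+\frac{g(\theta_\nu)Y_\nu^2}{4(1-\varepsilon)}.$$

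*Step 3: all scales.* Together, the cases give
$$\Phi\le\sum_iZ_i+|Y_1|+\frac1{4(1-\varepsilon)}\sum_{t=2}^{N-1}g(\theta_t)Y_t^2.$$
We have $\mathbb EY_t^2\le u^2\gamma^{2t}\le u^2(\theta_t-\theta_{t-1})$. The function $g$ is nonincreasing and at most $1/x$. So $g(\theta_2)\theta_2\le1$, and the terms $g(\theta_t)(\theta_t-\theta_{t-1})$ with $t\ge3$ sum to at most $\int_{1/2}^Lg$. Hence
$$\mathbb E\Phi\le C_\varepsilon u^4+u+\frac{u^2}{4(1-\varepsilon)}\Big(2+\int_1^Lg(x)\,dx\Big).\tag{10}$$

The integral is at most $I(L)$. Take $\varepsilon=1/2$ and $u=1/(C\sqrt{1+I(L)})$ with $C$ large. Then (10) is at most $1$, and (7) proves the first claim.

Now let $I(\infty)=\infty$. We have $\kappa(c(x))\to\kappa(c_\infty)$: this follows from continuity if $c_\infty<1$, and otherwise $c\equiv1$. Thus $\int_1^Lg\sim\kappa(c_\infty)^2I(L)$. Take
$$u=\frac{2(1-\varepsilon)}{\kappa(c_\infty)\sqrt{I(L)}}.$$
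The right side of (10) tends to $1-\varepsilon$, so (7) applies for large $L$. Since $\varepsilon$ is arbitrary, the second claim follows. $\square$

Theorems 2 and 3, with Lemma 3, prove Theorem 1.

### 4.1 Discussion

**Overestimation.** The bias can change the greedy policy. Suppose that $Q_c$ overestimates $x_0$ by $\Delta$. Add a start state with one action that leads to $x_0$, and another that pays slightly less than $\gamma\Delta$ and ends the episode. The greedy policy takes the first action and loses almost $\gamma\Delta$.

Wang et al. reduce overestimation with a Maxmin ensemble [15]. This does not remove the bias found here, because ensemble members that are fitted exactly to the same expected target coincide.

**Damping.** For constant $c$, the target $(1-c)R_1^Q+c\max_nR_n^Q$ is also $c$-fast. Run the proof of Theorem 2(b) with profile $1$. The damped target is at least $w(s_0)-\gamma\eta+(1-c)d_0+c\,\Gamma_w$, so it suffices to have $\mathbb E\,\Gamma_w^+\ge\beta/c$ on the chain. This holds with a larger $T$ and $\sigma_0^2=\beta/(cW)$.

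The worst-case bias of damping is therefore at least $(\sqrt c/2-o(1))\sigma H\sqrt{\ln L}$. The envelope return has coefficient $c\kappa(c)/2$. At $c=1/2$ the two coefficients are about $0.354$ and $0.119$, and their ratio is unbounded as $c\to0$.

**Bounded noise.** The growth with $L$ requires rare, large surprises. If $|\xi_t|\le\sigma$ always, Hoeffding's lemma makes $\exp(2(M_n-\theta_n)/u^2)$ a supermartingale. Ville's inequality then gives $\mathbb E\Phi\le u^2/2$, and (7) bounds the bias by $\sigma H/\sqrt2$. Theorem 2(a) shows that the order $\sigma H$ is still unavoidable.

**Scope.** The lower bound concerns the expected tabular iteration of a single-trajectory target. It does not cover methods that average over many trajectories or learn a model before maximizing. It also leaves room for targets that give up the fast guarantee, for example by cutting the trace at non-greedy actions.

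## 5 Related Work

Maximizing over returns along a trajectory appears in Wright et al. [3], and He et al. [4] use the same comparisons as penalties. Highway RL [2] extends the operator of [1] and also takes expectations before maximizing.

The analyses of sampled versions that we know of give upper bounds for particular rules. Hu et al. [5] show that the learned values lie between $Q^*$ and the best return over all possible outcomes, a bound that does not reflect how unlikely those outcomes are. Abraham et al. [6] bound spurious hinge penalties at $Q^*$, uniformly in the trajectory length. Ghanem and Ghogho [7] bound the fixed-point error of an expectile target with a single depth. Theorem 1 instead optimizes over all targets with a given rate and determines the resulting bias.

Rowland et al. [8] prove a trade-off among contraction, variance and bias in policy evaluation. Their lower bound is governed by the mismatch between the target policy and the data. Ours holds in MDPs where every policy is optimal, and it places no restriction on the variance of the target. Tang [9] studies the trade-off between contraction and bias within a family of thresholded operators. Weighted returns are studied by Sharma et al. [10], and Daley et al. [11] compare them at equal contraction modulus. The envelope return chooses its weights separately for each trajectory under such a modulus constraint.

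Kingman [12] bounds the expected maximum of an i.i.d. random walk with drift $-b$ and variance $\sigma^2$ by $\sigma^2/(2b)$. Hajek [13] shows that the expected maximum can be infinite for supermartingales under an analogous condition. Our growing prizes use this known effect. The additional difficulty in Theorem 2 is to sustain the overestimate at every state under bootstrapping, and to do so for all fast targets at once.

## 6 Conclusion

We determined the minimax bias of single-trajectory targets that keep a prescribed part of the Greedy-Step contraction rate. At full speed, the greedy-step return is asymptotically optimal. At reduced speed, the envelope return attains the optimum, and a bias of order $\sigma/(1-\gamma)$ at every lookahead is possible exactly when $\int_1^\infty c(x)^2\,dx/x$ converges.
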